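# Max-Margin Computes while Least Squares Cannot: Kernel SVMs beyond the Parity Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Most separations between neural networks and kernel methods rest on lower bounds that hold for every kernel. The standard example is $k$-sparse parity on $d$ bits, where any kernel method needs $\Omega\big(\binom dk\big)$ samples to reach small squared error. This leaves open whether the same barrier applies to the classification error of the support vector machine (SVM). We show that it does not. For a suitable efficiently computable kernel, the ordinary hard-margin SVM reaches any fixed error with $d^{O(\sqrt k)}$ samples, and learns all parities with $2^{\tilde O(\sqrt d)}$ samples.

This follows from a simulation theorem. With polynomial overhead, the SVM can reproduce any efficient learner that outputs a halfspace over fixed features and works equally well when the labels are flipped. For a fixed input distribution, this characterizes what SVMs can learn with polynomial resources. In contrast, kernel ridge regression needs $\binom dk^{\Omega(1)}$ samples for every kernel, even for classification. Our analysis splits the max-margin solution into a memorizing component and a generalizing component, and sets the cost of memorization so that the generalizing component is forced to evaluate a circuit.

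## 1 Introduction

A basic question in learning theory is which problems remain hard for kernel methods however the kernel is chosen. Ben-David et al. (2002) approached it through the dimension and margin of the best embedding. More recent work uses parities. Every kernel method needs $(1-\epsilon)\binom dk$ samples to learn $k$-sparse parities to squared error $\epsilon$, and $(1-\epsilon)2^d$ samples to learn all parities (Hsu, 2025; see also Kamath et al., 2020). Daniely and Malach (2020) prove a related bound for the hinge loss under a norm constraint.

These bounds concern surrogate losses. For the $0/1$ loss, Kamath et al. (2020) observe that their dimension method meets a barrier from circuit complexity. Indeed, the sign of a polynomial of degree $O(\sqrt k)$ can agree with a parity on most inputs (Aspnes et al., 1994). It is far from clear that an SVM could find such a polynomial. Every monomial of degree below $k$ is uncorrelated with the label, so the zero function minimizes the population hinge loss over these features. This leaves the following question.

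> *Does the SVM need $d^{\Omega(k)}$ samples to classify sparse parities, for every kernel? More generally, what does margin maximization cost, compared with the best efficient way of choosing a linear classifier?*

We answer both parts. The first answer is no (Theorem 3.1). The second is that the cost is at most polynomial, provided the problem is symmetric in the two labels and the inputs carry a few irrelevant random bits (Theorems 3.3 and 3.4). Table 1 summarizes the picture for parities.

| Predictor | Test loss | Samples |
|---|---|---|
| Any kernel method, any kernel | squared | $\Omega(d^k)$ needed (known) |
| SVM, degree-$k$ polynomial kernel | $0/1$ | $O(d^k)$ suffice (known) |
| Ridge regression, any kernel | $0/1$ | $\Omega(d^{k/4})$ needed (Theorem 3.6) |
| SVM, our kernel | $0/1$ | $d^{O(\sqrt k)}$ suffice (Theorem 3.1) |

*Table 1: Learning $k$-sparse parities to a small constant error, for fixed $k$ and growing $d$.*

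Our starting point is the extremal margin analysis of Glasgow et al. (2022). In their setting, "junk" features make memorization cheap enough that uniform convergence fails. Optimality of the margin nevertheless forces a generalizing component into the solution. That component decides the test predictions, because the memorizing component barely affects fresh points.

We use this mechanism as a design principle. Our kernel gives each input its own junk direction, and the lengths of these directions determine which generalizing component is forced. We arrange for that component to be the transcript of a computation.

### 1.1 Additional Related Work

Limits of kernel methods are also studied by Warmuth and Vishwanathan (2005). Lower bounds for the $0/1$ loss are known for particular kernels (Khardon and Servedio, 2005; Wei et al., 2019). Patel (2026) recently separated distribution-free statistical query learning from dimension complexity.

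The approximate representation of parity that we use is due to Aspnes et al. (1994). Alman and Williams (2017) use such polynomials to bound probabilistic rank. These results already imply that minimizing the $0/1$ loss over low-degree features needs few samples. Our contribution is that margin maximization, a fixed convex program, can match this.

Muthukumar et al. (2021) show that classification can succeed where regression fails, in a regime where the SVM and least squares coincide. Our results separate these two algorithms even when each is given its best kernel.

Abbe and Sandon (2020) show that SGD on a specially built network can emulate any efficient learner. Theorem 3.3 is an analogue for SVMs. Encoding circuits in convex programs goes back to Dobkin et al. (1979), and computing with noisy gates to von Neumann (1956). Our difficulty is that we cannot write down the constraints. They arrive as random examples, and their directions are set by labels that the kernel never sees.

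## 2 Preliminaries

▶ **Data Distribution.** Let $\mathcal X=\{\pm1\}^d$ with $d\ge2$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. The test error of $f$ is $\mathcal L_{\mathcal D}(f)=\Pr[yf(x)\le0]$. The *opposite* distribution $\bar{\mathcal D}$ is the law of $(x,-y)$. For $U\subseteq[d]$, let $\chi_U(x)=\prod_{i\in U}x_i$. Under $\mathcal D_U$, the input is uniform and $y=\chi_U(x)$.

▶ **Model.** A kernel on a finite set is a function $K(z,z')=\langle\Phi(z),\Phi(z')\rangle$. Given a sample $S=\{(z_i,y_i)\}_{i\le n}$, let
$$\hat w=\arg\min\{\|w\|:\ y_i\langle w,\Phi(z_i)\rangle\ge1\text{ for all }i\}.$$
We write $\mathrm{SVM}_K(S)$ for the function $\langle\hat w,\Phi(\cdot)\rangle$, and set it to zero if the program is infeasible. A vector $w$ is a *$(1-\gamma)$-max-margin solution* if $\min_i y_i\langle w,\Phi(z_i)\rangle/\|w\|\ge(1-\gamma)/\|\hat w\|$. A kernel has *size* $s$ if it is integer-valued and computed by a Boolean circuit of size $s$.

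Multiplying $K$ by a positive constant leaves $\mathrm{SVM}_K$ unchanged and divides the dual variables by that constant. After rescaling, our error bounds therefore also hold for the soft-margin SVM with any given penalty.

### 2.1 Background and Definitions on Linear Learners

**Definition 2.1 (Linear Learner).** An $(m,b,s)$-*linear learner* $\mathcal A$ consists of a feature map $\phi:\mathcal X\to\mathbb Z^p$, with $p\le s$, and a map from $m$ examples and $m$ random bits to a vector $\theta\in\mathbb Z^p$. Both maps have Boolean circuits of size at most $s$, and all entries of $\phi$ and $\theta$ are less than $2^b$ in absolute value. We write $\mathcal L_{\mathcal D}(\mathcal A)=\mathbb E\,\mathcal L_{\mathcal D}(\langle\theta,\phi(\cdot)\rangle)$, where the examples are drawn from $\mathcal D$.

The learner may compute $\theta$ in any way, for instance by Gaussian elimination.

**Definition 2.2 (Tags).** The distribution $\mathcal D^{(\ell)}$ is the law of $((x,t),y)$, where $(x,y)\sim\mathcal D$ and the *tag* $t\in\{0,1\}^\ell$ is uniform and independent.

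Tags carry no information, and a user can append them to any dataset. Our parity result does not need them.

## 3 Main Results

Throughout, $\epsilon\in(0,1/2)$ and $C$ denotes a sufficiently large universal constant. Our first theorem shows that the parity barrier fails for the SVM.

**Theorem 3.1 (Max-Margin Learns Parities).** *For every $1\le k\le d$ and $\epsilon$, there are a sample size*
$$n\le (d/\epsilon)^C\, d^{\,C\sqrt{k\ln(1/\epsilon)}}$$
*and a kernel $K$ on $\{\pm1\}^d$, of size $\mathrm{poly}(n)$, such that for every $U$ with $|U|\le k$,*
$$\mathbb E_{S\sim\mathcal D_U^n}\,\mathcal L_{\mathcal D_U}(\mathrm{SVM}_K(S))\le\epsilon .$$

For fixed $k,\epsilon$ and large $d$, the proof gives $n\le d^{\sqrt{2k\ln(16/\epsilon)}+C}$. For $k=d$ and fixed $\epsilon$, it gives $n=2^{O(\sqrt d\log d)}$.

**Remark 3.2 (Comparison with known lower bounds).** The squared-loss bounds still apply to this predictor, whose sign alone is accurate. Training takes time $\mathrm{poly}(n)$, which for large fixed $k$ is also below the $d^{\Omega(k)}$ statistical query bound of Blum et al. (1994). There is no conflict, since the exact SVM solution can depend on individual examples.

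Theorem 3.1 follows from a general result that makes no assumption on the distribution and allows noisy labels.

**Theorem 3.3 (Max-Margin Simulates Linear Learners).** *Let $\mathcal A$ be an $(m,b,s)$-linear learner, and let $n\ge s\,(dmb\log(2s)/\epsilon)^C$. There are $\ell=O(\log n)$ and a kernel $K$ on $\mathcal X\times\{0,1\}^\ell$, of size $\mathrm{poly}(n)$, such that for every distribution $\mathcal D$,*
$$\mathbb E_{S\sim(\mathcal D^{(\ell)})^n}\,\mathcal L_{\mathcal D^{(\ell)}}(\mathrm{SVM}_K(S))\le\frac{\mathcal L_{\mathcal D}(\mathcal A)+\mathcal L_{\bar{\mathcal D}}(\mathcal A)}2+\epsilon .$$

Some symmetrization is unavoidable. Flipping all labels negates the SVM solution, so every SVM has the same error on $\mathcal D$ and $\bar{\mathcal D}$.

When the input distribution is fixed, the simulation has a converse.

**Theorem 3.4 (Characterization of Efficient SVM Learning).** *For each $d$, let $\mathcal P_d$ be a distribution on $\mathcal X$. Let $\mathcal C_d$ be a class of at most $2^{\mathrm{poly}(d)}$ Boolean functions that is closed under negation. The following are equivalent.*

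1. *For all $d,\epsilon$, some SVM has expected error at most $\epsilon$ under $\mathcal P_d$ on every target in $\mathcal C_d$, with sample size, tag length and kernel size $\mathrm{poly}(d,1/\epsilon)$.*
2. *For all $d,\epsilon$, some linear learner has the same guarantee, with $m,b,s\le\mathrm{poly}(d,1/\epsilon)$.*

The next two theorems show that both the extremal margin and the choice of loss matter.

**Theorem 3.5 (Near-Max-Margin Solutions May Fail).** *For any $\gamma\in(0,1)$, the kernel in Theorem 3.3 can be chosen, with size $\mathrm{poly}(n,\log(1/\gamma))$, so that the following also holds. Some rule that returns a $(1-\gamma)$-max-margin solution on every separable sample has expected error at least*
$$1-\frac{\mathcal L_{\mathcal D}(\mathcal A)+\mathcal L_{\bar{\mathcal D}}(\mathcal A)}2-\epsilon .$$

Thus no bound that holds uniformly over $(1-\gamma)$-max-margin solutions can explain the success of this SVM.

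Call a rule *linear in the labels* if it predicts $f(x)=\sum_i\beta_iy_i$, where $\beta$ depends only on $x,x_1,\dots,x_n$ and independent randomness. This covers ridge regression and minimum-norm interpolation with any kernel, with or without tags.

**Theorem 3.6 (Least Squares Fails for Every Kernel).** *If $n\le\frac1{20}\binom dk^{1/4}$, then every rule that is linear in the labels has expected error at least $1/10$ on $\mathcal D_U$ for some $U$ with $|U|=k$.*

**Remark 3.7 (Lower bounds for the SVM).** We do not know whether the exponent $\sqrt k$ is optimal. The barrier noted by Kamath et al. (2020), which builds on Alman and Williams (2017), now applies even to arguments tailored to the SVM. Suppose that $(U,x)\mapsto\chi_U(x)$ has depth-two threshold circuits of size $s=\mathrm{poly}(d)$. Each bottom gate compares a fixed linear form in $x$ with a threshold depending on $U$. Rounding this threshold to one of $O(s/\epsilon)$ quantiles changes the gate with probability at most $\epsilon/s$. The rounded gates are then the features of a polynomial-size linear learner. So a superpolynomial SVM lower bound for parities would rule out such circuits.

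**Key intuitions.** Give each training point a private junk coordinate. The SVM can use it to repair a violated constraint, at a quadratic price set by the kernel. The shared coordinates $v$ therefore minimize a weighted squared hinge loss.

Suppose a group of examples has the feature $3\tau(v_j-L)$, where $\tau$ is a random sign in the tag and $L$ is a linear form in earlier coordinates. Whatever the labels are, $y\tau$ is a fair coin. With suitable weights, the terms belonging to this group are approximately
$$v_j^2+\big(\tfrac13-(v_j-L)\big)_+^2+\big(\tfrac13+(v_j-L)\big)_+^2 .$$
Their minimizer satisfies $6v_j-3L=\mathrm{clip}(L)$, where $\mathrm{clip}(L)=\max(-1,\min(1,L))$. Margin maximization has evaluated a nonlinear gate. With the squared loss the minimizer would be affine in $L$, in line with Theorem 3.6.

## 4 Conclusion

For classification, the SVM can be as powerful as any efficient, label-symmetric method of choosing a halfspace, and the usual parity lower bounds do not apply to it.

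Our kernels are engineered. They depend on $n$, their entries span exponentially many scales, and the program must be solved to polynomially many bits of precision. We make no claim about Gaussian or neural tangent kernels. It would be useful to find natural conditions on a kernel that restore the $d^{\Omega(k)}$ bound. Another question is whether that bound holds when every classifier with half the maximum margin is required to generalize.

## A Proof Overview

### A.1 The memorizing component orders the training examples.

Each tag assigns its example one of three roles. A *slot* example supplies data to the simulated learner. A *gate* example helps to evaluate one gate. A *readout* example is classified by the learner's output, and almost all test points are of this kind. The price of memorization falls geometrically along the circuit, so the SVM settles each gate before the next.

### A.2 Noisy gates can produce precise weights.

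The signs within a group are only approximately balanced, so every gate is noisy. We first build Boolean logic that tolerates this noise. The output halfspace may have an exponentially small margin, so we also build an amplifier that turns a noisy bit into a number of high relative precision.

## B Auxiliary Lemmas

The first lemma is a weighted form of the classical link between private coordinates and squared slack variables (Cortes and Vapnik, 1995; Freund and Schapire, 1999).

**Lemma B.1 (Generalizing and Memorizing Components).** *Fix vectors $a(z)$ and positive weights $\omega_c$ and $\lambda(z)$. Then*
$$K(z,z')=\sum_c\frac{a_c(z)a_c(z')}{\omega_c}+\frac{\mathbf 1[z=z']}{\lambda(z)}$$
*is a kernel. Suppose $z_1,\dots,z_n$ are distinct. Every vector $v$ gives a feasible $w(v)$ that predicts $\langle v,a(z)\rangle$ outside the sample and has squared norm*
$$F(v)=\sum_c\omega_cv_c^2+\sum_i\lambda(z_i)\big(1-y_i\langle v,a(z_i)\rangle\big)_+^2 .$$
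*Moreover $\hat w=w(\hat v)$, where $\hat v$ minimizes $F$.*

*Proof.* Take $\Phi(z)=\big((a_c(z)/\sqrt{\omega_c})_c,\ e_z/\sqrt{\lambda(z)}\big)$ with orthonormal vectors $e_z$. Write $w=((\sqrt{\omega_c}\,v_c)_c,\ \xi)$. For fixed $v$, the shortest feasible $\xi$ has $\xi_{z_i}=y_i\sqrt{\lambda(z_i)}\,(1-y_i\langle v,a(z_i)\rangle)_+$ and vanishes elsewhere. Call the resulting vector $w(v)$, and minimize over $v$. ∎

**Lemma B.2 (Removing Tags).** *Suppose that $\mathrm{SVM}_K$ with $n$ samples has expected error at most $\epsilon_0$ on $\mathcal D_U^{(\ell)}$ for all $|U|\le k$. Suppose also that $4d(n+1)^2\le\epsilon^22^d$. Then there is a map $\psi:\mathcal X\to\{0,1\}^\ell$, with circuit size $\mathrm{poly}(n,d,\ell)$, such that the SVM with kernel $K((x,\psi(x)),(x',\psi(x')))$ has expected error at most $\epsilon_0+2\epsilon$ on each such $\mathcal D_U$.*

*Proof.* Let $e_U(\psi)$ be this expected error, and let $\nu=(n+1)^22^{-d}$. First take $\psi$ uniformly random. The training and test inputs are distinct except with probability at most $\nu$, and distinct inputs receive independent uniform tags. Hence $\mathbb E e_U\le\epsilon_0+\epsilon$.

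Changing one value of $\psi$ changes $e_U$ by at most $(n+1)2^{-d}$. For $X=e_U-\mathbb Ee_U$, McDiarmid's inequality gives $\Pr[|X|>t]\le2e^{-2t^2/\nu}$. Integrating,
$$\mathbb EX^{2d}\le2\,d!\,(\nu/2)^d\le2(\epsilon^2/8)^d .$$

Now $e_U$ is an average of functions that each depend on at most $n+1$ values of $\psi$. Both bounds therefore persist when $\psi$ is only $2d(n+1)$-wise independent. A random polynomial of degree less than $2d(n+1)$ over $\mathbb F_{2^{\max(d,\ell)}}$, truncated to $\ell$ bits, has this property and the stated circuit size. By Markov's inequality and a union bound, some $U$ has $X>\epsilon$ with probability at most $2^d\cdot2\cdot8^{-d}<1$. ∎

## C Proofs for the Simulation

### C.1 Technical Lemmas

**Notation.** Fix the learner $\mathcal A$, and set
$$B=d+3,\qquad M=\lceil40m/\epsilon\rceil,\qquad J=\lceil20M^2/\epsilon\rceil,$$
$$P=2b+\lceil\log_2p\rceil+2,\qquad T=P+1,\qquad \delta=\frac1{30T},\qquad\eta=\frac\delta{30}.$$

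**Definition C.1 (Clip Program).** A *clip program* has input variables $u$ and gate variables $g_1,\dots,g_G$. Gate $j$ has an integer linear form $L_j$ in $u,g_1,\dots,g_{j-1}$. The outputs $\Theta_1,\dots,\Theta_p$ are integer linear forms in all the variables. An *$\eta$-run* on an input $u^*$ is any real assignment satisfying
$$\|u-u^*\|_\infty\le\eta,\qquad|g_j-\mathrm{clip}(L_j)|\le\eta(1+|L_j|)\quad\text{for all }j .$$

Our inputs consist of $J$ slots of $B$ coordinates each. A slot is either zero or equal to $y\cdot(\tau,1,\rho,x)$, with $y,\tau,\rho\in\{\pm1\}$ and $x\in\mathcal X$. The input is *valid* if at least $m$ slots are nonzero.

For a valid input, let $\sigma=y\tau$ be the first coordinate of the first nonzero slot. Let $\theta$ be the output of $\mathcal A$ on the examples $(x,\sigma y)$ and random bits $\rho$ of the first $m$ nonzero slots.

**Lemma C.2 (Learner → Clip Program).** *There is a clip program with $G\le s\cdot\mathrm{poly}(J,d,P)$ gates and coefficients bounded by $2^{O(P)}$ that has the following properties.*

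1. *In every $\eta$-run on a valid input, and for every $x$ with $\langle\theta,\phi(x)\rangle\ne0$, the number $\sum_l\Theta_l\phi_l(x)$ has the same sign as $\sigma\langle\theta,\phi(x)\rangle$.*
2. *Each $\Theta_l$ involves a gate variable that occurs in no $L_j$ and no other output.*

**The kernel.** Let $q_0$ and $q$ be the powers of two with
$$M\le nJq_0<2M,\qquad\epsilon/20<Gq\le\epsilon/10 .$$
A tag has four independent fields: a role, uniform signs $\tau$ and $\rho$, and a serial number of $\lceil\log_2(10(n+1)^2/\epsilon)\rceil$ bits. Each of the $J$ slot roles has probability $q_0$, and each of the $G$ gate roles has probability $q$. The remaining probability goes to the readout role. Our assumption on $n$ gives $J,G,1/\epsilon\le n$ and $nq\ge1$, so $O(\log n)$ bits suffice.

The generalizing component is $v=(v_0,v_1,\dots,v_G)$. Here $v_0$ consists of blocks $v_{0,1},\dots,v_{0,J}\in\mathbb R^B$, and the other $v_j$ are scalars. Define the program variables recursively by
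$$u=(B+1)v_0,\qquad g_j=6v_j-3L_j. \tag{1}$$
Each $L_j$ becomes an integer linear form in $v_0,\dots,v_{j-1}$, and each $\Theta_l$ an integer linear form in $v$.

We apply Lemma B.1 with weight $\omega=1$ on the coordinates of $v_0$, weight $\omega=\Lambda^{-j}$ on $v_j$, and the following features.

| Role of $z=(x,t)$ | $\langle v,a(z)\rangle$ | $\lambda(z)$ |
|---|---|---|
| slot $j$ | $\langle v_{0,j},(\tau,1,\rho,x)\rangle$ | $1$ |
| gate $j$ | $3\tau(v_j-L_j)$ | $\frac{2}{9nq}\Lambda^{-j}$ |
| readout | $\sum_l\Theta_l\phi_l(x)$ | $\Lambda^{-G-1}$ |

Let $H\ge B$ be an integer bounding the $\ell_1$ norms of all $a(z)$, $L_j$ and $\Theta_l$, viewed as forms in $v$. Take any integer
$$\Lambda\ge24n(H+1)^{G+3}/\eta .$$
Each substitution in (1) adds $O(P+\log n)$ bits to the coefficients. We can therefore take $\log H$ and $\log\Lambda$ polynomial in $n$. After multiplication by $2/q$, the kernel is integer-valued and has size $\mathrm{poly}(n)$.

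Let $n_j^\pm$ count the training examples with role gate $j$ and $y\tau=\pm1$, and put $\alpha_j^\pm=2n_j^\pm/(nq)$. Call the sample *good* if:

- its tags are distinct;
- no slot receives two examples, and at least $m$ slots receive one;
- $|\alpha_j^\pm-1|\le\eta/12$ for all $j$.

The slot examples of a good sample define a valid input $u^*$.

**Lemma C.3 (Max-Margin Solution → Run).** *On a good sample, the minimizer $\hat v$ defines through (1) an $\eta$-run on $u^*$. Moreover $\|\hat v\|_\infty\le2(H+1)^G$.*

### C.2 Proofs of Main Results

*Proof of Theorem 3.3.* Draw the training sample and a test point. We bound five failure events.

1. Fewer than $m$ examples have a slot role. This count is binomial with mean at least $M\ge2m$, so Chebyshev's inequality bounds the probability by $4/M\le\epsilon/10$.
2. Two examples share a slot. This has probability at most $n^2Jq_0^2/2\le2M^2/J\le\epsilon/10$.
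3. Some $|\alpha_j^\pm-1|$ exceeds $\eta/12$. Since $\tau$ is uniform and independent of $y$, we have $n_j^\pm\sim\mathrm{Bin}(n,q/2)$. The Chernoff bound gives probability at most $4Ge^{-nq\eta^2/864}$. This is at most $\epsilon/10$ once $n$ exceeds a constant multiple of $G\log(G/\epsilon)/(\epsilon\eta^2)$, which our assumption on $n$ ensures.
4. Two of the $n+1$ serial numbers coincide. This has probability at most $\epsilon/10$.
5. The test point is not a readout. This has probability $Gq+Jq_0\le\epsilon/10+2M/n\le\epsilon/5$.

Outside these events the sample is good. By Lemmas B.1, C.3 and C.2, the SVM is then correct whenever $y\sigma\langle\theta,\phi(x)\rangle>0$.

Condition on any assignment of roles that avoids events 1 and 2. The $m$ selected examples are i.i.d. from $\mathcal D$, and their bits $\rho$ are uniform. The sign $\sigma$ is uniform and independent of all of these, because $\tau$ is. Given $\sigma=1$, the learner is trained and tested on $\mathcal D$. Given $\sigma=-1$, it is trained and tested on $\bar{\mathcal D}$. The conditional probability that $y\sigma\langle\theta,\phi(x)\rangle\le0$ is therefore $\frac12(\mathcal L_{\mathcal D}(\mathcal A)+\mathcal L_{\bar{\mathcal D}}(\mathcal A))$. A union bound finishes the proof. ∎

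*Proof of Theorem 3.4.* Theorem 3.3 gives (2)⇒(1), since $\mathcal C_d$ is closed under negation.

For the converse, let $K$ achieve error $\epsilon$ with $n$ samples, and let $K'$ achieve error $\epsilon/n$. A random *template* consists of $n$ independent tagged inputs $z_1,\dots,z_n$ from $\mathcal P_d$ and one further random tag $t$. Given a template, run the following procedure.

1. Train $\mathrm{SVM}_{K'}$ on real examples with random tags.
2. Use it, with fresh tags, to label the inputs in the template.
3. Train $\mathrm{SVM}_K$ on the labeled template to obtain $f$, and output $f(\cdot,t)$.

The output is a linear combination of the $n$ features $K((\cdot,t),z_i)$.

Fix a target. For a random template, all $n$ labels are correct except with probability at most $\epsilon$, so the expected error is at most $2\epsilon$. By Markov's inequality, a random template has conditional expected error at most $4\epsilon$ with probability at least $1/2$. By a union bound, some fixed list of $N=\lceil\log_2|\mathcal C_d|\rceil+1$ templates contains such a template for every target.

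The linear learner uses the $nN$ features of this list. It runs the procedure on each template and keeps the best output on $O(\epsilon^{-2}\log(2N))$ fresh examples. By Hoeffding's inequality, its expected error is at most $5\epsilon$.

Convex quadratic programs with integer data can be solved exactly in polynomial time, including detection of infeasibility (Kozlov et al., 1980). Applying this to the SVM and its dual, and clearing denominators, gives integer weights and a circuit of polynomial size. Finally, increase $m$ to cover the random bits and rescale $\epsilon$. ∎

*Proof of Theorem 3.5.* On a sample that is not good, return the SVM. On a good sample, use Lemma C.2(2). For each $l$, one coordinate $v_j$ with $j\ge1$ has a nonzero integer coefficient in $\Theta_l$ and occurs in no other output. Change these $p$ coordinates of $\hat v$ so as to negate every $\Theta_l$, and call the result $v'$. Then $v_0'=\hat v_0$ and $\|v'\|_\infty\le(2H+1)\|\hat v\|_\infty$.

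Let $F_0$ be the sum of $\|v_0\|^2$ and the slot terms of $F$. An occupied slot contributes at least $1/(B+1)$ to $F_0$. Every other term of $F$ has weight at most $1/\Lambda$. By Lemma C.3,
$$F(v')\le F_0(\hat v_0)+2^{\mathrm{poly}(n)}/\Lambda,\qquad F(\hat v)\ge F_0(\hat v_0)\ge\frac1{B+1},$$
where the polynomial does not depend on $\Lambda$. For a large enough $\Lambda=2^{\mathrm{poly}(n)}\lceil1/\gamma\rceil$, the vector $w(v')$ is thus a $(1-\gamma)$-max-margin solution.

On readout points outside the sample, it predicts the negative of the SVM. It therefore errs on the whole event on which the proof of Theorem 3.3 showed the SVM to be correct. ∎

### C.3 Proof of Technical Lemmas

*Proof of Lemma C.2.* Write $[L]$ for a new gate with form $L$. Say that a form *encodes* $t\in\{0,\pm1\}$ if its value in the run is within $\delta$ of $t$. Each input variable encodes its entry of $u^*$.

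**Step 1: signs.** Let $L=\sum_ic_iE_i$, where $E_i$ encodes $t_i$ and the $c_i$ are integers with $\sum_i|c_i|\le3$. Define
$$\mathrm{Sgn}(L)=2[2L]-[4L].$$
The value of $L$ is within $1/4$ of the integer $t=\sum_ic_it_i$. Hence $2\,\mathrm{clip}(2L)-\mathrm{clip}(4L)=\mathrm{sign}(t)$, where $\mathrm{sign}(0)=0$. Since $|L|\le13/4$, the gate errors total at most $29\eta\le\delta$. So $\mathrm{Sgn}(L)$ encodes $\mathrm{sign}(t)$.

**Step 2: Boolean logic.** Let $u_{j,1}$ be the first coordinate of slot $j$. Put $R_0=0$ and $R_j=\mathrm{Sgn}(2R_{j-1}+u_{j,1})$. Then $R=R_J$ encodes $\sigma$.

Represent a bit $\beta\in\{0,1\}$ by a form encoding $\beta\sigma$. Then $\mathrm{Sgn}(R-E)$ computes NOT, and $\mathrm{Sgn}(E+E')$ computes OR. For an input coordinate $u_c$, the forms $\mathrm{Sgn}(R-u_c)$ and $\mathrm{Sgn}(R+u_c)$ represent the bits $\mathbf 1[u_c^*\ne\sigma]$ and $\mathbf 1[u_c^*\ne-\sigma]$.

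These bits determine $\sigma u^*$. In particular, they determine which slots are nonzero, and the values $\sigma y$, $\rho$ and $x$ in each of them. With $s\cdot\mathrm{poly}(J,d,b)$ gates we can select the first $m$ nonzero slots, run $\mathcal A$, and represent bits $\beta^\pm_{l,e}$ such that
$$\theta_l=\sum_{e=0}^{b-1}2^e(\beta^+_{l,e}-\beta^-_{l,e}).$$

**Step 3: masking.** Given forms $L$ and $E$, put $Q_0=L$ and $Q_{i+1}=[Q_i+5E]-E$. Define $\mathrm{Mask}(L,E)=Q_T$. We claim:

- (a) If $E$ encodes $0$ and $|L|\le1/2$, then $|Q_T-L|\le5T\delta$.
- (b) If $E$ encodes $\pm1$ and $|L|\le2^T$, then $|Q_T|\le2\delta$.

For (a), suppose $|Q_i-L|\le5i\delta$ with $i<T$. Then $|Q_i+5E|\le1/2+10T\delta<1$, so the clip is inactive. Hence $|Q_{i+1}-Q_i|\le4\delta+2\eta\le5\delta$, which completes the induction.

For (b), the gate inequality gives $|Q_{i+1}|\le5/2+\eta|Q_i|\le\max(3,|Q_i|/2)$. Hence $|Q_{T-1}|\le3$. The number $Q_{T-1}+5E$ then has the sign of $E$ and absolute value in $[1,9]$. So $|Q_T|\le\delta+10\eta\le2\delta$.

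**Step 4: amplification.** Let $E$ represent a bit $\beta$, and let $E'=\mathrm{Sgn}(R-E)$. Put $O_0=E$ and
$$O_{j+1}=2\Big(O_j-\mathrm{Mask}(O_j,E)-\mathrm{Mask}(O_j-2^jR,\,E')\Big).$$
We show by induction that $|O_j-2^j\beta R|\le1/2$ for $j\le P$. Here $R$ denotes its actual value in the run. For $j=0$ the difference is at most $2\delta$.

In the inductive step, exactly one of $E,E'$ encodes zero. The corresponding mask has argument $O_j-2^j\beta R$, so (a) applies to it. The other mask has an argument of absolute value at most $2^j|R|+1/2\le2^T$, so (b) applies to it. Therefore
$$|O_{j+1}-2^{j+1}\beta R|\le2(5T+2)\delta\le1/2 .$$

**Step 5: outputs.** Amplify each bit separately, and define
$$\Theta_l=\sum_{e=0}^{b-1}2^e\big(O_P(\beta^+_{l,e})-O_P(\beta^-_{l,e})\big).$$
This uses $O(pbP^2)$ further gates, with coefficients at most $2^{O(P)}$. We have $|\Theta_l-2^PR\theta_l|<2^b$, and so
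$$\Big|\sum_l\Theta_l\phi_l(x)-2^PR\,\langle\theta,\phi(x)\rangle\Big|<p\,4^b\le2^{P-2}<2^P|R| .$$
Since $\langle\theta,\phi(x)\rangle$ is an integer and $R$ has sign $\sigma$, property 1 follows. For property 2, take the last gate of a mask in the final round of any amplifier used for $\Theta_l$. ∎

*Proof of Lemma C.3.* Write $F=\sum_{j=0}^{G+1}\Lambda^{-j}F_j$, where $F_{G+1}$ is the sum of the readout losses. With $\Delta_j=v_j-L_j$, the other terms are
$$F_0=\|v_0\|^2+\sum_{j\text{ occupied}}\big(1-\langle v_{0,j},u^*_j\rangle\big)_+^2,$$
$$F_j=v_j^2+\alpha_j^+\big(\tfrac13-\Delta_j\big)_+^2+\alpha_j^-\big(\tfrac13+\Delta_j\big)_+^2\qquad(1\le j\le G).$$
For $j\le G$, the function $F_j$ depends only on $v_0,\dots,v_j$ and is $2$-strongly convex in $v_j$.

Let $V=\|\hat v\|_\infty$ and $\zeta=nH(1+HV)/\Lambda$. Stationarity gives
$$\nabla_{v_j}F_j(\hat v)=-\sum_{i>j}\Lambda^{j-i}\,\nabla_{v_j}F_i(\hat v).$$
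Each example appears in one $F_i$, with coefficient at most $1$. The gradient of its loss has norm at most $2H(1+HV)$. So the right side has norm at most $2\zeta$. By strong convexity, any candidate $v_j^*$ satisfies
$$\|\hat v_j-v_j^*\|\le\zeta+\tfrac12\big\|\nabla_{v_j}F_j(\hat v_0,\dots,\hat v_{j-1},v_j^*)\big\|. \tag{2}$$

**Inputs.** The gradient of $F_0$ vanishes at $u^*/(B+1)$. Hence
$$\|\hat v_0-u^*/(B+1)\|\le\zeta. \tag{3}$$

**Gates.** Let $L=L_j(\hat v)$, and take $v_j^*=L/2+\mathrm{clip}(L)/6$. At this point $|\Delta_j|\le|L|/2$ and $\mathrm{clip}(3\Delta_j)=-\mathrm{clip}(L)$. If both $\alpha_j^\pm$ were $1$, half the derivative of $F_j$ would be
$$v_j^*+\Delta_j+\tfrac13\mathrm{clip}(3\Delta_j)=0 .$$
The actual values of $\alpha_j^\pm$ change this by at most $\frac\eta{12}(\frac23+|\Delta_j|)$. By (2),
$$\big|\hat v_j-L/2-\mathrm{clip}(L)/6\big|\le\zeta+\tfrac\eta{12}(1+|L|). \tag{4}$$

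**Bounding $\zeta$.** By (3), $\|\hat v_0\|_\infty\le1+\zeta$. By (4), $|\hat v_j|\le|L_j(\hat v)|+1+\zeta$. Induction on $j$ gives $V\le(H+1)^G(1+\zeta)$. Substituting this into the definition of $\zeta$,
$$\zeta\le\frac{n(H+1)^{G+2}}\Lambda(1+\zeta)\le\frac{\eta}{24(H+1)}(1+\zeta).$$
Therefore $\zeta\le\eta/(12(H+1))$, and the bound on $V$ follows.

Multiplying (3) by $B+1$ now gives $\|u-u^*\|_\infty\le\eta$. Multiplying (4) by $6$ gives $|g_j-\mathrm{clip}(L_j)|\le\eta(1+|L_j|)$. ∎

## D Proofs for the Parity Problem

### D.1 Technical Lemma

The polynomial in the next lemma is the approximator of Aspnes et al. (1994).

**Lemma D.1.** *Let $r=\min\big(k,\lfloor\sqrt{2k\ln(4/\epsilon)}\rfloor\big)$. There is a linear learner with $m,b\le\mathrm{poly}(d/\epsilon)$ and $s\le d^r\,\mathrm{poly}(d/\epsilon)$ whose error is at most $\epsilon$ on both $\mathcal D_U$ and $\bar{\mathcal D}_U$, for all $|U|\le k$.*

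*Proof.* The features are the at most $d^r+1$ monomials $\chi_W$ with $|W|\le r$. The learner takes $m=d+1+\lceil\log_2(2/\epsilon)\rceil$ examples and finds a consistent signed parity by Gaussian elimination. Each incorrect signed parity is consistent with probability at most $2^{-m}$. So the target is recovered except with probability $\epsilon/2$. If there is no solution, or the solution found has more than $k$ variables, the learner outputs zero.

Otherwise, let the solution be $\pm\chi_U$. Put $j=|U|$, $N(x)=\frac12(j-\sum_{i\in U}x_i)$ and $N_0=\lceil(j-r)/2\rceil$. The learner outputs the multilinear coefficients of $\pm\pi_U$, where
$$\pi_U(x)=(-1)^{N_0}\prod_{i=1}^r\big(2N_0+2i-1-2N(x)\big).$$

If $N_0\le N\le N_0+r$, exactly $N-N_0$ factors are negative. Then $\pi_U(x)$ has sign $(-1)^N=\chi_U(x)$. Outside this range, $|N-j/2|\ge(r+1)/2$. This is impossible if $r=k$. Otherwise, by Hoeffding's inequality, it has probability at most $2e^{-(r+1)^2/(2k)}\le\epsilon/2$.

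Each factor has integer coefficients whose absolute values sum to at most $2k$. The coefficients of $\pi_U$ are therefore integers bounded by $(2k)^r$. The coefficient of $\chi_W$ vanishes unless $W\subseteq U$, and in that case it depends only on $(j,|W|)$. It can thus be read from a table of size $\mathrm{poly}(d)$. ∎

### D.2 Proofs of Main Results

*Proof of Theorem 3.1.* Apply Lemma D.1 and Theorem 3.3, each with accuracy $\epsilon_1=\epsilon/4$. This gives a tagged SVM with error at most $2\epsilon_1$ and $n\le d^r\,\mathrm{poly}(d/\epsilon)$ samples, where $r\le\sqrt{2k\ln(16/\epsilon)}$.

If $4d(n+1)^2\le\epsilon_1^22^d$, Lemma B.2 removes the tags and gives error at most $4\epsilon_1=\epsilon$. This case holds for fixed $k,\epsilon$ and large $d$.

Otherwise, use the kernel $\mathbf 1[x=x']$ with $n'=\lceil2^d/\epsilon\rceil=O(dn^2/\epsilon^3)$ samples. This SVM errs only on unseen inputs, so its expected error is $(1-2^{-d})^{n'}\le\epsilon$. In both cases the sample size satisfies the stated bound. ∎

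*Proof of Theorem 3.6.* Let $U$ be uniform among the $N=\binom dk$ sets of size $k$. Let $x$ be the test input, and put $\xi_i=\chi_U(x)\chi_U(x_i)$. The rule errs when $Y=\sum_i\beta_i\xi_i\le0$. The vector $\beta$ does not depend on $U$.

Call a tuple $\mathbf i=(i_1,\dots,i_j)$ *unpaired* if some index occurs an odd number of times. For such a tuple, $\xi_{i_1}\cdots\xi_{i_j}=\chi_U(x')$, where $x'$ is a coordinatewise product of inputs and is uniformly distributed. Let $\mu_{\mathbf i}=\mathbb E_U[\xi_{i_1}\cdots\xi_{i_j}]$. By orthogonality of parities, $\mathbb E\mu_{\mathbf i}^2=1/N$.

Let $Z$ be the sum of $\mu_{\mathbf i}^2$ over unpaired tuples of lengths $1$, $2$ and $4$. Then $\mathbb EZ\le3n^4/N\le3/20^4$. By Markov's inequality, $Z\le10^{-4}$ with probability at least $13/16$.

Fix inputs for which this holds, and fix the rule's randomness. If $\beta=0$, the rule always errs. Otherwise, normalize so that $\|\beta\|=1$. By Cauchy–Schwarz, unpaired tuples contribute at most $\sqrt Z\le0.01$ in absolute value to each of the first, second and fourth moments of $Y$. The remaining tuples contribute $0$, $1$ and at most $3$, respectively. Thus
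$$|\mathbb E_UY|\le0.01,\qquad\mathbb E_UY^2\ge0.99,\qquad\mathbb E_UY^4\le3.01 .$$
Hölder's inequality gives $\mathbb E_U|Y|\ge0.99^{3/2}/3.01^{1/2}\ge0.567$. Hence $\mathbb E_U(-Y)_+\ge0.278$. Applying Hölder's inequality again,
$$\Pr_U[Y<0]\ge0.278^{4/3}/3.01^{1/3}>1/8 .$$
The error averaged over $U$ is at least $\frac{13}{16}\cdot\frac18>\frac1{10}$, so some $U$ has at least this error. ∎
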